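# Committee Monotonicity and Near-Proportional Representation for Arbitrary Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee voting rule is committee monotone if adding a seat never unseats a winner. For ranked preferences, Aziz et al. (2024) showed that such rules can satisfy Proportionality for Solid Coalitions (PSC) but not Rank-JR, and suggested that PSC is essentially the limit. We show that all coalitions can be represented, at an additive cost of polylogarithmically many seats. For $n$ voters with weak orders over $m$ candidates, we give a deterministic, polynomial-time, committee monotone rule with the following guarantee. For every committee size $k$, every group comprising an $\alpha$ fraction of the voters, and every unelected candidate $d$, at least $\alpha k-O(\log^{3/2}k\cdot\log(nk)+\log m)$ winners are each weakly preferred to $d$ by some member of the group. This implies Rank-PJR+ and inclusion PSC up to the same additive loss. Without the running time requirement, the loss can be made $O(\log^{5/2}k+\log m)$. Conversely, every committee monotone rule misses Rank-PJR by $\Omega(\log m)$ seats on some profile, and by $k-1$ seats if it satisfies PSC exactly. Our upper bounds are asymptotic and have large constants.

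## 1 Introduction

Search results, leaderboards, and lists of audience questions are read from the top, and nobody knows in advance where the reader will stop. If such a list is to represent a population proportionally, each of its prefixes must be a proportional committee. In the language of multiwinner voting, we need a rule that is both proportional and *committee monotone*.

For ranked ballots, the first such rules are due to Aziz, Lederer, Peters, Peters, and Ritossa (2024). They satisfy Dummett's (1984) Proportionality for Solid Coalitions (PSC), which protects a group only if all its members put exactly the same set of candidates on top. A group whose members agree on everything except a personal favorite is not protected. Brill and Peters (2023) introduced the axioms Rank-JR, Rank-PJR, and Rank-PJR+ to cover such groups, and showed that all three can be met for any one committee size. However, Aziz et al. proved that even Rank-JR is incompatible with committee monotonicity. They concluded that proportionality beyond PSC may be out of reach for committee monotone rules.

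That impossibility concerns a single seat. It leaves open whether a group entitled to a third of a long list must sometimes lose much of its share, or only a few places. We show that it need lose only polylogarithmically many, and that this is true for *every* group, however its members' preferences are related.

**Contributions.** We say that a committee of size $k$ satisfies *proportionality for arbitrary coalitions (PAC) up to $b$ seats* if no group can make the following complaint: "We are an $\alpha$ fraction of the voters, yet all of us prefer the unelected candidate $d$ to every winner, with fewer than $\alpha k-b$ exceptions." PAC implies Rank-PJR+ and PSC, including the version for weak preferences, with the same loss $b$.

Our main result is the *Constituency Balancing rule*. It is committee monotone, runs in deterministic polynomial time, and satisfies PAC up to $O(\log^{3/2}k\cdot\log(nk)+\log m)$ seats for all weak preferences (Theorem 5.1). There is no multiplicative loss. A sampling argument removes the dependence on the number of voters (Theorem 6.1).

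We also show that the loss cannot be made constant. Using Schmidt's theorem on irregularities of distribution, we prove that committee monotonicity forces a loss of $\Omega(\log m)$ seats, already for Rank-PJR (Theorem 4.2). The worst-case picture for Rank-PJR is as follows.

| Class of rules | Seats lost | Source |
|---|---|---|
| Unrestricted | $0$ | Brill and Peters (2023) |
| Committee monotone with exact PSC | at least $k-1$ of $k$ | Proposition 4.1 |
| Committee monotone | between $\Omega(\log m)$ and $O(\log^{5/2}m)$ | Theorems 4.2 and 6.1 |

The idea behind the rule is that committee monotonicity fixes who the early winners are, but not whom they represent. Early winners get broad constituencies and later winners get narrower ones. Whenever the list is cut off, we redraw the old constituencies to compensate the voters who are currently behind. A feedback mechanism keeps the imbalance small enough for this to be possible.

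Our guarantee says nothing about groups entitled to fewer than $b$ seats, and our constants are large. The results describe what is possible for long lists, and the rule is not a proposal for small committees.

## 2 Related Work

**Committee Monotonicity.** Proportional rankings were introduced for approval ballots by Skowron et al. (2017). For ranked ballots, the closest work to ours is that of Aziz et al. (2024). It has since been extended to feasibility constraints (Kwacz et al., 2026) and to polynomial-time computation under weak preferences (arXiv:2612.41297). Micha and Kizilkaya (2026) obtain two exact guarantees beyond solid coalitions. The first deducts one seat for each outside candidate that interrupts a coalition's agreement. The second imposes Rank-PJR+ only when the rank threshold equals the committee size. Our guarantee is not exact, but it has neither restriction. We know of no earlier committee monotone rule shown to lose only $o(k)$ seats with respect to Rank-PJR.

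**Proportional Representation and Stability.** A committee is *locally stable* if no $n/k$ voters prefer one outsider to all winners (Aziz et al., 2017). Such committees need not exist, and Brill and Peters (2023) note that this rules out exact axioms that strengthen local stability. Constant-factor approximations do exist (Jiang et al., 2020), even for all prefixes of one ranking (Haghtalab et al., 2026). For groups with no representative at all, these results are stronger than ours, but they do not give large groups a proportional number of seats. Song et al. (2025) compare outsiders with each voter's $t$-th favorite winner, for one value of $t$ and one committee size.

**Techniques.** Balanced assignments of voters to winners are familiar from Monroe's rule (1995), and Schulze (2018) uses them to compare a committee with an outsider. The fixed point in Lemma 5.2 is a variant of the ordinal Lindahl equilibrium of Nguyen and Song (see Song et al., 2025). Our linear feedback is modeled on the self-balancing walk of Alweiss et al. (2021), and we derandomize it with pessimistic estimators (Raghavan, 1988).

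## 3 Preliminaries

There is a set $N=\{1,\dots,n\}$ of voters and a set $C$ of $m\ge2$ candidates. A profile $R$ gives each voter $i$ a weak order $\succsim_i$ on $C$, with strict part $\succ_i$. The profile is *strict* if there are no ties. A rule $f$ maps a profile and a size $k\le m$ to a committee $f(R,k)\subseteq C$ of that size. We write $\log$ for the base-2 logarithm and $\|\cdot\|$ for the Euclidean norm. All constants in $O(\cdot)$ are absolute.

### 3.1 Committee Monotonicity

**Definition 3.1.** A rule $f$ is *committee monotone* if $f(R,k)\subseteq f(R,k+1)$ for all $R$ and all $k<m$.

Equivalently, the rule orders the candidates and returns the first $k$.

### 3.2 Proportionality for Arbitrary Coalitions

**Definition 3.2.** A committee $W$ of size $k$ satisfies *PAC up to $b$ seats* if, for every $N'\subseteq N$ and every $d\in C\setminus W$,
$$|\{w\in W: w\succsim_i d\text{ for some }i\in N'\}|\ \ge\ k\,\frac{|N'|}{n}-b .$$

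We relax the established axioms in the same way. Let $A_i^r$ be the set of candidates $c$ such that voter $i$ strictly prefers fewer than $r$ candidates to $c$. Each of the following conditions is imposed for all integers $\ell,r\ge1$ and all groups $N'$ with $|N'|\ge\ell n/k$.

- *Rank-PJR+ up to $b$ seats:* if $\bigcap_{i\in N'}A_i^r\not\subseteq W$, then $|W\cap\bigcup_{i\in N'}A_i^r|\ge\ell-b$.
- *Rank-PJR up to $b$ seats:* if $|\bigcap_{i\in N'}A_i^r|\ge\ell$, then $|W\cap\bigcup_{i\in N'}A_i^r|\ge\ell-b$.
- *Inclusion PSC up to $b$ seats:* if $C'\not\subseteq W$ and all members of $N'$ weakly prefer all of $C'$ to all of $C\setminus C'$, then at least $\ell-b$ winners are each weakly preferred by some member of $N'$ to some candidate in $C'$.

For $b=0$, these are the Hare-quota axioms of Brill and Peters (2023) and Aziz and Lee (2021). Rank-JR is the case $\ell=1$ of Rank-PJR. On strict profiles, inclusion PSC is Hare-PSC, which is implied by the usual Droop version of PSC.

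**Proposition 3.3.** For $b\ge0$, PAC up to $b$ seats implies Rank-PJR+, Rank-PJR, and inclusion PSC up to $b$ seats.

*Proof.* For Rank-PJR+, choose $d\in\bigcap_{i\in N'}A_i^r\setminus W$ and note that $w\succsim_i d$ implies $w\in A_i^r$ for $i\in N'$. For Rank-PJR, either such a $d$ exists or at least $\ell$ common candidates are elected. For inclusion PSC, choose $d\in C'\setminus W$. ∎

### 3.3 Balanced Assignments

A *constituency* is a probability vector $p$ on $N$, where $p(i)$ is voter $i$'s share of one seat. We write $p(N')=\sum_{i\in N'}p(i)$ and $u=(1/n,\dots,1/n)$. An *assignment* gives each winner $w\in W$ a constituency $q_w$. It is *balanced* if $\sum_{w\in W}q_w=|W|\,u$.

Let $N(d,w)=\{i\in N:d\succ_i w\}$. The *objection* of an unelected candidate $d$ is $\sum_{w\in W}q_w(N(d,w))$. It measures, in seats, how much of the electorate would rather be represented by $d$.

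**Lemma 3.4.** If $d$ has objection at most $b$ in a balanced assignment for $W$, then the inequality of Definition 3.2 holds for $d$ and every $N'$.

*Proof.* We have $\sum_w q_w(N')=k|N'|/n$. Each winner counted in Definition 3.2 contributes at most 1 to this sum. Every other winner $w$ satisfies $N'\subseteq N(d,w)$, so together these contribute at most $b$. ∎

**Example 3.5.** Take an even number $g$ of equally large parties. Each ranks its own long list first, then a long common list, then everything else. Let $k=g\ell+g/2$. If only party candidates are elected, the $g/2$ parties with the fewest seats hold at most $g\ell/2$ of them, which is $g/4$ less than their joint share. So PAC up to $b<g/4$ seats requires electing common candidates. These serve whichever parties are currently behind, and their constituencies change with $k$.

## 4 Committee Monotonicity and Rank-PJR

We begin with two limitations. The first uses a variant of the profile behind the Rank-JR impossibility of Aziz et al. (2024). It shows that exact PSC must be given up.

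**Proposition 4.1.** For every $k\ge2$, there is a strict profile on which every committee monotone rule satisfying Hare-PSC fails, at size $k$, Rank-PJR up to $b$ seats for all $b<k-1$.

*Proof.* Let $n=k^2$, and let voter $i$'s ranking begin $c_i\succ d_1\succ\dots\succ d_k$, where the $c_i$ are distinct. At size $n$, Hare-PSC forces the committee $\{c_1,\dots,c_n\}$. Hence the committee of size $k$ consists of $k$ of the $c_i$. The other $n-k=(k-1)n/k$ voters share $k$ candidates among their top $k+1$, and none of them has a winner there. ∎

Even without PSC, some loss is unavoidable. We use the following classical result.

**Schmidt's theorem (1972).** There is a constant $c_0>0$ such that, for all $x_1,\dots,x_n\in[0,1)$, there are $k\le n$ and $x\in[0,1]$ with $\big||\{t\le k:x_t<x\}|-kx\big|\ge c_0\log n$.

**Theorem 4.2.** Let $c_0\log n\ge2$ and $m\ge n^3$. There is a strict profile with $n$ voters and $m$ candidates on which every committee monotone rule fails Rank-PJR up to $c_0\log n-2$ seats, at some size $k\le n$.

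*Proof.* For $j=1,\dots,n$, take disjoint sets $C_j$ of $n$ candidates and $D_j$ of $(j-1)n$ candidates, and say that these candidates have *location* $j$. This uses at most $n^3$ candidates. Any others get location 1. Voter $i$'s ranking begins
$$D_i\succ C_i\succ C_{i+1}\succ\dots\succ C_n,$$
with arbitrary strict orders inside the sets.

For $z\ge i$, her top $zn$ candidates are $D_i\cup C_i\cup\dots\cup C_z$. Thus, for an interval $I=\{a,\dots,z\}$ of voters and $r=zn$, all sets $A_i^r$ with $i\in I$ contain $C_z$, and they contain only candidates located in $I$. For $k\le n$, Rank-PJR up to $b$ seats therefore requires at least $\lfloor k|I|/n\rfloor-b$ winners located in $I$.

Let $j_t$ be the location of the $t$-th candidate chosen by the rule, and apply Schmidt's theorem to $x_t=(j_t-1)/n$. Replacing $x$ by $z/n$ with $z=\lceil nx\rceil$ leaves the count unchanged and changes $kx$ by at most 1. Hence one of the intervals $I=\{1,\dots,z\}$ and $I=\{z+1,\dots,n\}$ contains the locations of at most $k|I|/n-c_0\log n+1$ of the first $k$ winners. This is less than $\lfloor k|I|/n\rfloor-(c_0\log n-2)$. ∎

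## 5 The Constituency Balancing Rule

This section proves our main result.

**Theorem 5.1.** For weak preferences, there is a committee monotone rule, computable in deterministic polynomial time, whose committee of each size $k$ has a balanced assignment in which every unelected candidate has objection
$$O\big(\log^{3/2}k\cdot\log(nk)+\log m\big).$$
In particular, the rule satisfies PAC up to this many seats.

The ranking is built from *segments*, and most of the work is to construct one. A segment is specified by a nonempty pool $X\subseteq C$ and a perfect square $J\ge1$. It selects $K=\min(2^J,|X|)$ candidates from $X$, one at a time. We set
$$\Lambda=2J+2+\lceil\log n\rceil,\qquad L=10^5\sqrt J\,\Lambda,\qquad \gamma=1/\sqrt J,\qquad\delta=1/32 .$$

The winners are divided into consecutive *blocks* $B_0,B_1,\dots$ of sizes $T_0=L$ and $T_j=2^{j-1}L$ for $j\ge1$. We stop after $K$ selections, so only blocks with $j\le J$ occur, and the last may be incomplete. Each winner $w$ receives a provisional constituency $p_w$ when selected. Block $B_0$ consists of arbitrary candidates with $p_w=u$.

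### 5.1 Filling One Seat

The first lemma provides a lottery for the next seat. We can prescribe its expected constituency, and the parameter $\kappa$ trades off the breadth of the constituency against the objections.

**Lemma 5.2.** Let $Y\subseteq C$ be nonempty, let $\kappa$ be a positive integer, and let $\mu$ be a rational probability vector with $\frac1{2n}\le\mu(i)\le\frac3{2n}$ for all $i$. In polynomial time, we can compute a lottery over at most $mn$ pairs $(c,p)$ of a candidate $c\in Y$ and a constituency $p$ such that

- (a) every $p(i)$ is a multiple of $1/n$ and is at most $3\kappa/n$;
- (b) $\mathbb E[p]=\mu$;
- (c) $\mathbb E[p(N(d,c))]\le\frac3{2\kappa}$ for every $d\in Y$.

*Proof.* We first show that the following linear system in nonnegative variables $\pi_{ic}$ is feasible, where $i$ ranges over $N$ and $c,d$ range over $Y$:
$$\sum_c\pi_{ic}=1,\qquad \pi_{ic}\le\frac\kappa n\sum_{i'}\pi_{i'c},\qquad \frac1n\sum_i\sum_{c:\,d\succ_ic}\pi_{ic}\le\frac1\kappa. \tag{1}$$
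For $\kappa=1$, let all voters put weight 1 on the same candidate. For $\kappa\ge2$, break ties arbitrarily, and let $\mathrm{pos}_i(c)\in\{1,\dots,|Y|\}$ be the position of $c$ in voter $i$'s order on $Y$. For $\theta\in[0,|Y|]^N$ and $z\in[0,2\kappa]^Y$, define
$$a_{ic}=\min\{1,\max\{0,\theta_i-\mathrm{pos}_i(c)+1\}\},\qquad S_i=\sum_ca_{ic}z_c,\qquad P_c=\frac1n\sum_ia_{ic}.$$
Map $\theta_i$ to $\theta_i+1-S_i$ and $z_c$ to $z_c+P_c-1/\kappa$, truncating each coordinate to its interval. By Brouwer's theorem, this map has a fixed point. It has three properties.

- $S_i\le1$ for all $i$. This is trivial if $\theta_i=0$, and otherwise follows from the fixed point condition. Averaging over $i$ gives $\sum_cz_cP_c\le1$.
- $P_c\le1/\kappa$ for all $c$, since otherwise $z_c=2\kappa$ and $z_cP_c>2$. By the fixed point condition, $P_c=1/\kappa$ whenever $z_c>0$.
- $S_i=1$ for all $i$. If some $S_i<1$, then $\theta_i=|Y|$, so $\sum_cz_c<1$. Then every voter $i'$ has $S_{i'}<1$ and $\theta_{i'}=|Y|$, which gives $P_c=1>1/\kappa$.

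Put $\pi_{ic}=a_{ic}z_c$. The first condition in (1) is $S_i=1$. The second holds because $\frac\kappa n\sum_{i'}\pi_{i'c}=z_c$. For the third, $\pi_{ic}>0$ and $d\succ_ic$ imply $a_{id}=1$, so the left side is at most $P_d$.

We can therefore compute a solution of (1) by linear programming. Choose $c$ with probability $x_c=\sum_i\mu(i)\pi_{ic}$, and let $\tilde p(i)=\mu(i)\pi_{ic}/x_c$. The bounds on $\mu$ and (1) give $\tilde p(i)\le3\kappa/n$, as well as (b) and (c) for $\tilde p$.

Finally, let $s_i=n\sum_{i'\le i}\tilde p(i')$, draw $\tau$ uniformly from $[0,1)$, and set $p(i)=(\lfloor s_i+\tau\rfloor-\lfloor s_{i-1}+\tau\rfloor)/n$. This has at most $n$ outcomes. It rounds each entry to an adjacent multiple of $1/n$, and it preserves the total and all expectations. ∎

### 5.2 Redrawing Old Constituencies

For a complete block $B_l$, let $\sigma_l=\sum_{w\in B_l}p_w$. We call $B_l$ *regular* if, for all $w\in B_l$ and $i\in N$,
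$$p_w(i)\le\frac{3T_l}{Ln}\qquad\text{and}\qquad\frac{T_l}{2n}\le\sigma_l(i)\le\frac{3T_l}{2n}.$$
A complete block $B_0$ is regular.

Fix $1\le j\le J$, suppose that $B_0,\dots,B_{j-1}$ are regular, and let $B=B_0\cup\dots\cup B_{j-1}$. For $l<j$ and $i\in N$, define $y_{l,i}\in\mathbb R^B$ by $y_{l,i}(w)=p_w(i)/\sigma_l(i)$ for $w\in B_l$, and zero elsewhere. This is a probability vector with entries at most $6/L$, so $\|y_{l,i}\|^2\le6/L$.

We pass a vector $x\in\mathbb R^N$ of claims backwards through the blocks. Each voter spreads her claim over her representatives in the newest block. Each of these winners passes what it receives on to its constituents, and the process repeats with the next older block. Formally, let $x_{j-1}=x$ and, for $l=j-1,\dots,0$,
$$h_l=\sum_{i\in N}x_l(i)\,y_{l,i},\qquad x_{l-1}=\sum_{w\in B_l}h_l(w)\,p_w. \tag{2}$$
Both operations are linear and preserve the sum of the entries. Define $Ux=h_0+\dots+h_{j-1}\in\mathbb R^B$.

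If $x$ is a probability vector, the $h_l$ are probability vectors with disjoint supports and entries at most $6/L$. Then $Ux\ge0$ and $\|Ux\|^2\le6J/L$. Let $V$ be the matrix with columns $v_i=Ue_i-Uu$, where $e_i$ is the $i$-th unit vector. Since $Ue_i\cdot Uu\ge0$, we have
$$\|v_i\|^2\le\frac{12J}L,\qquad\sum_iv_i=0,\qquad Vx=Ux\ \text{ whenever }\sum_ix(i)=0. \tag{3}$$

**Lemma 5.3.** Let $r\in\mathbb R^N$ have sum zero. Suppose that $|r(i)|\le2\delta T_j/n$ and $|y_{l,i}\cdot Vr|\le\delta$ for all $i\in N$ and $1\le l<j$. Then there are vectors $z_w\in\mathbb R^N$ for $w\in B$, each with sum zero, such that $\sum_{w\in B}z_w=r$ and $|z_w(i)|\le p_w(i)/2$ for all $w$ and $i$.

*Proof.* Run (2) with $x=r$, and let $f_l(i)=x_l(i)/\sigma_l(i)$. Regularity and $T_j\le2T_{j-1}$ give $|f_{j-1}(i)|\le8\delta$. For $1\le l<j$, we have
$$x_{l-1}(i)=\sigma_l(i)\,(y_{l,i}\cdot h_l)=\sigma_l(i)\,(y_{l,i}\cdot Vr)$$
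and $\sigma_l(i)\le6\sigma_{l-1}(i)$, so $|f_{l-1}(i)|\le6\delta$. Hence all entries of all $f_l$ are at most $1/4$ in absolute value.

For $w\in B_l$, define $z_w(i)=p_w(i)\,(f_l(i)-p_w\cdot f_l)$. This vector has sum zero and satisfies the required bound. Since $p_w\cdot f_l=h_l(w)$, we get $\sum_{w\in B_l}z_w=x_l-x_{l-1}$. Summing over $l$ gives $r-x_{-1}$. All constituencies in $B_0$ equal $u$, so $x_{-1}$ is a multiple of $u$. Its sum is zero, and thus $x_{-1}=0$. ∎

### 5.3 Selecting a Block

We now define how block $B_j$ is chosen for $j\ge1$, given that the earlier blocks are regular. Lemma 5.5 will show that the procedure is well defined.

Let $\bar r_{j-1}=\sum_{w\in B}(u-p_w)$ be the imbalance left by the earlier blocks, so that $\bar r_0=0$. We plan to repay it in equal installments during block $j$. Number the steps of the block $t=1,2,\dots$, and write $p_t$ for the constituency chosen in step $t$. The deviation from our plan after $t$ steps is
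$$r_t=\sum_{s=1}^t\Big(u+\frac{\bar r_{j-1}}{T_j}-p_s\Big).$$
This vector has sum zero. If $W$ is the set of all winners of the segment at that time, then
$$|W|\,u-\sum_{w\in W}p_w=\Big(1-\frac t{T_j}\Big)\bar r_{j-1}+r_t. \tag{4}$$
In particular, $\bar r_j=r_{T_j}$.

**The lottery.** In step $t$, we apply Lemma 5.2 to the unselected candidates of $X$, with $\kappa=T_j/L$ and
$$\mu_t=u+\frac{\bar r_{j-1}}{T_j}+\frac\gamma n\,V^{\mathsf T}Vr_{t-1}.$$
The entries of $\mu_t$ sum to 1 by (3). The last term is the feedback, which pushes $Vr_t$ towards zero. Put $\xi_t=\mu_t-p_t$, $H=VV^{\mathsf T}/n$, and $A=I-\gamma H$. Then $r_t=r_{t-1}-\frac\gamma nV^{\mathsf T}Vr_{t-1}+\xi_t$, and consequently
$$Vr_t=\sum_{s\le t}A^{t-s}V\xi_s,\qquad r_t(i)=\sum_{s\le t}\xi_s(i)-\frac1n\sum_{s<t}\gamma v_i\cdot Vr_s. \tag{5}$$

**The tests.** The *tests of step $t$* are the following quantities and their negatives, for all $i\in N$ and $1\le l<j$:
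$$\gamma v_i\cdot Vr_t,\qquad y_{l,i}\cdot Vr_t,\qquad\frac n{T_j}\sum_{s\le t}\xi_s(i). \tag{6}$$
By (5), each test has the form $\sum_{s\le t}g_s\cdot\xi_s$, with vectors $g_s$ that are known at the start of the block. We call $g_s\cdot\xi_s$ its *increment* in step $s$. In all other steps of the segment, its increment is zero. Every increment has mean zero under the lottery of its step.

**The choice.** At the start of the segment, every test of every future step has weight 1, and every candidate $d\in X$ has weight $1/m$. Let $\lambda=64\Lambda$. An outcome $(c,p)$ of a step changes the weights as follows, where expectations refer to the lottery of that step.

- The weight of a test with increment $x$ is multiplied by $(1+\lambda x+\lambda^2x^2)/(1+\lambda^2\mathbb E[x^2])$.
- The weight of a previously unselected candidate $d$ is multiplied by $(1+x)/(1+\mathbb E[x])$, where $x=p(N(d,c))$.

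The rule picks an outcome of the lottery that minimizes the new total weight, breaking ties in a fixed way.

All multipliers are positive and have mean 1, so the total weight never increases. Initially it is at most $2nK(J+1)+1\le2^\Lambda$. Hence
$$\text{every weight is always at most }e^\Lambda. \tag{7}$$

### 5.4 Analysis

The feedback gives each test a small total variance, regardless of the length of the block. Let $\eta=24\sqrt J/L$, and note that $\lambda\eta\le1/64$.

**Lemma 5.4.** Suppose that $B_0,\dots,B_{j-1}$ are regular and that $\mu_1,\dots,\mu_t$ satisfy the bounds of Lemma 5.2. For every test of step $t$, each possible increment is at most $\eta$ in absolute value, and the variances of its increments sum to at most $\eta$.

*Proof.* The first two kinds of tests have the form $y\cdot Vr_t$ with $\|y\|^2\le12/L$. By (3), the positive semidefinite matrix $\gamma H$ has trace at most $12\sqrt J/L\le1$. So the eigenvalues of $A$ lie in $[0,1]$.

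The increment in step $s$ is $z\cdot V\xi_s$ with $z=A^{t-s}y$. Both $V\mu_s$ and $Vp_s$ are convex combinations of the $v_i$, so
$$|z\cdot V\xi_s|\le\sqrt{12/L}\cdot2\sqrt{12J/L}=\eta .$$
By Jensen's inequality, the variance of this increment is at most
$$\mathbb E\big[(z\cdot Vp_s)^2\big]\le\mathbb E\sum_ip_s(i)(z\cdot v_i)^2=\sum_i\mu_s(i)(z\cdot v_i)^2\le\tfrac32\,z^{\mathsf T}Hz .$$
This bound does not depend on which candidates are still available. For each nonzero eigenvalue $\beta$ of $H$,
$$\sum_{a\ge0}\beta(1-\gamma\beta)^{2a}=\frac1{\gamma(2-\gamma\beta)}\le\frac1\gamma .$$
Expanding $y$ in an eigenbasis of $H$, we see that the variances sum to at most $\frac32\|y\|^2/\gamma\le18\sqrt J/L\le\eta$.

For the third kind of test, both $\mu_s(i)$ and $p_s(i)$ lie in $[0,3T_j/(Ln)]$, so each increment is at most $3/L$ in absolute value. Its variance is at most
$$\Big(\frac n{T_j}\Big)^2\mathbb E[p_s(i)^2]\le\Big(\frac n{T_j}\Big)^2\cdot\frac{3T_j}{Ln}\cdot\frac3{2n}=\frac9{2LT_j},$$
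and there are at most $T_j$ steps. ∎

**Lemma 5.5.** Every step is well defined, and every complete block is regular. After step $t$ of block $j$, all tests of that step are at most $\delta$ in absolute value, and $|r_t(i)|\le2\delta T_j/n$ for all $i$.

*Proof.* We use induction over the steps of the segment. Consider step $t$ of block $j$. By the induction hypothesis, the earlier blocks are regular, $|\bar r_{j-1}(i)|\le2\delta T_j/n$, and $|\gamma v_i\cdot Vr_{t-1}|\le\delta$. (For $t=1$, the last bound holds because $r_0=0$.) Thus $|n\mu_t(i)-1|\le3\delta$, and Lemma 5.2 applies.

Take a test of step $t$, and let $G$ be its value after the step. We have $1+x+x^2\ge e^x$ for $|x|\le1$, and $1+x\le e^x$ for all $x$. By Lemma 5.4, the weight of the test is therefore at least $\exp(\lambda G-\lambda^2\eta)$. Now (7) gives
$$G\le\lambda\eta+\Lambda/\lambda\le\tfrac1{64}+\tfrac1{64}=\delta .$$
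Since $-G$ is also a test, $|G|\le\delta$. The second equation in (5) then yields $|r_t(i)|\le2\delta T_j/n$.

If the step completes the block, then $\sigma_j=T_ju+\bar r_{j-1}-\bar r_j$. Hence $\sigma_j(i)$ is within $4\delta T_j/n$ of $T_j/n$. Together with Lemma 5.2(a), this shows that $B_j$ is regular. ∎

We can now state the guarantee for one segment. Let $F(J)=J^{3/2}(J+\log n)$.

**Proposition 5.6.** Every prefix $W$ of the segment has a balanced assignment in which each $d\in X\setminus W$ has objection $O(F(J)+\log m)$. The segment can be computed in time polynomial in $n$, $m$, and $J$.

*Proof.* If $W\subseteq B_0$, the provisional assignment is balanced and all objections are at most $L$. Otherwise, suppose that $W$ ends with step $t$ of block $j\ge1$.

By Lemma 5.5, we may apply Lemma 5.3 to $r_t$, which gives vectors $z_w$. If $j\ge2$, we also apply it to $\bar r_{j-1}$, with $j-1$ in place of $j$, which gives vectors $z'_w$. Set all other $z_w$ and $z'_w$ to zero, and define
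$$q_w=p_w+z_w+(1-t/T_j)\,z'_w .$$
Each $q_w$ has sum 1 and satisfies $0\le q_w\le2p_w$. By (4), this assignment is balanced.

Fix $d\in X\setminus W$, and let $S=\sum_{w\in W\setminus B_0}p_w(N(d,w))$. Candidate $d$ was available in every step so far. By Lemma 5.2(c), the expectations of the terms of $S$ sum to at most $3L/2$ per block. Since $1+x\ge2^x$ on $[0,1]$, the weight of $d$ is at least $\frac1m2^Se^{-3JL/2}$. So (7) implies $S=O(JL+\log m)$. The objection of $d$ is at most $2(L+S)=O(F(J)+\log m)$.

For the running time, note that all entries of the vectors $p_w$ and $\bar r_j$ are multiples of $1/n$, and those of $r_t$ are multiples of $1/(nT_j)$. Hence $V$, the powers $A^a$ for $a\le m$, the vectors $\mu_t$, and the lotteries have polynomial encoding length. Each weight is a product of at most $m+1$ rational numbers of polynomial length. There are polynomially many steps, outcomes, and weights. ∎

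*Proof of Theorem 5.1.* Let $J_0$ be the least of $1,4,16,\dots$ with $F(J_0)\ge\log m$. The *Constituency Balancing rule* concatenates segments with parameters $J_0,4J_0,16J_0,\dots$, each using all remaining candidates as its pool, until every candidate is selected. It returns the first $k$ candidates. The order does not depend on $k$, so the rule is committee monotone. Only parameters $J=O(\log m)$ occur, so it runs in polynomial time.

For $k=1$, every objection is at most 1, so let $k\ge2$. Let $J^*$ be the parameter of the segment containing position $k$. Combine the balanced assignments of the earlier segments with that of the current prefix. The result is balanced. An unelected candidate belongs to all the pools, and its objections add up. Since $8F(J)\le F(4J)\le32F(J)$ and $F(J_0)\ge\log m$, the total is $O(F(J^*))$.

If $J^*=J_0$, then $F(J^*)\le\max\{1+\log n,\,32\log m\}$. Otherwise $k>2^{J^*/4}$, and so $F(J^*)\le32\log^{3/2}k\cdot\log(nk)$. Lemma 3.4 gives the claim about PAC. ∎

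## 6 PAC in Large Electorates

The dependence on $n$ can be removed by running each segment on a suitable sample of the voters. We make no claim about deterministic running time for this variant.

**Theorem 6.1.** For weak preferences and any number of voters, there is a committee monotone rule that satisfies PAC up to $O(\log^{5/2}k+\log m)$ seats at every size $k$.

*Proof.* Use segments with parameters $J_0,4J_0,\dots$, where $J_0$ is now the least of $1,4,16,\dots$ with $J_0^{5/2}\ge\log m$. Consider one segment, with pool $X$, parameter $J$, and length $K$. For $d\in X$ and $Y\subseteq X$ with $|Y|\le K$, let
$$Z(d,Y)=\{i\in N:d\succ_iw\text{ for all }w\in Y\}.$$
There are at most $(m+1)^{K+1}$ such sets.

Draw $n'=\lceil K^2(K+1)\ln(m+1)\rceil$ voters independently and uniformly. By Hoeffding's inequality, the share of a given set in the sample differs from its share in $N$ by more than $1/K$ with probability at most $2e^{-2n'/K^2}$. By the union bound, some sample is accurate to within $1/K$ for all the sets. Fix such a sample and construct the segment for it. Since $\log n'=O(J)$ and $\log m\le J^{5/2}$, Proposition 5.6 bounds the objections by some $b=O(J^{5/2})$.

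Let $W$ be a prefix of the segment, let $d\in X\setminus W$, and let $N'\subseteq N$. Let $Y$ consist of the members of $W$ that every voter in $N'$ ranks strictly below $d$. Then $N'\subseteq Z(d,Y)$. Applying Lemma 3.4 to the sampled voters in $Z(d,Y)$ gives
$$|W\setminus Y|\ \ge\ |W|\Big(\frac{|N'|}n-\frac1K\Big)-b\ \ge\ |W|\,\frac{|N'|}n-b-1 .$$
This is the PAC inequality for $W$ with loss $b+1$.

Adding these inequalities over the segments, the loss at size $k$ is $O((J^*)^{5/2})$, where $J^*$ is the parameter of the segment containing position $k$. Either $J^*=J_0$ and $(J^*)^{5/2}\le32\log m$, or $J^*<4\log k$. ∎

## 7 Application to Rank Aggregation

Say that a ranking of the candidates satisfies an axiom up to $b$ seats if each of its prefixes does. Our bounds determine the best guarantee for rankings up to the exponent of the logarithm.

**Corollary 7.1.** Fix one of the axioms PAC, Rank-PJR+, and Rank-PJR. Let $b(m)$ be the infimum of all $b\ge0$ such that every profile on $m$ candidates has a ranking satisfying the axiom up to $b$ seats. For both strict and weak preferences, $b(m)=\Omega(\log m)$ and $b(m)=O(\log^{5/2}m)$.

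*Proof.* Apply Theorem 4.2 with $n=\lfloor m^{1/3}\rfloor$, Theorem 6.1, and Proposition 3.3. ∎

The same rankings give guarantees in the style of proportionally representative clustering (Aziz, Lee, et al., 2024). Suppose that voters order the candidates by some distance, which need not be a metric and which the rule never sees. If an $\alpha$ fraction of the voters lie within distance $y$ of a common candidate outside the top $k$, then PAC ensures that at least $\alpha k-O(\log^{5/2}k+\log m)$ of the top $k$ candidates are each within distance $y$ of one of these voters. This holds for all $k$, all radii $y$, and all consistent distances at once.

## 8 Conclusions

Committee monotonicity does not confine proportional representation to solid coalitions. A single ranking can give every group its share of every prefix, up to polylogarithmically many seats. At least a logarithmic loss is necessary, and insisting on exact PSC makes the loss linear.

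Several questions remain. The most immediate is the gap between $\log m$ and $\log^{5/2}m$. We also do not know whether the loss of a group entitled to $\ell$ seats can be polylogarithmic in $\ell$ alone, which would extend the guarantee to small groups. Finally, it would be useful to have a simpler rule with small constants, and to know whether a committee monotone rule with a polylogarithmic loss can also be candidate monotone.
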